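# Local Parameter Optimization and the Complexity of Bet Sizing

Claude

*Autonomous unpublished manuscript*

## Abstract

Brown and Sandholm (2014) proposed a gradient method for tuning $N$ payoff parameters of a two-player zero-sum game, such as bet sizes, to a local optimum of the game's value. We study how fast any method can do this when $N$ is fixed and the payoffs are affine in the parameters. Call a point an $\epsilon$-local optimum if the value rises from it at slope at most $\epsilon$. One can get within distance $r$ of such a point by solving $O(\epsilon^{-(N-1)}\log^N(1/r))$ games. We prove that for $N\ge2$ the exponent $N-1$ is optimal under the Strong Exponential Time Hypothesis, even for explicitly given matrix games and constant $r$. Already with two parameters, getting near a local optimum is NP-hard.

We then extend both lower bounds to a poker game with a single bet. The higher hand wins, the joint distribution of the hands is part of the input, and the bettor has one fixed size and $N$ sizes to be tuned within given intervals. Such games reproduce the value function of every affine family of matrix games, up to scale, shift, and a change of coordinates. We also give a two-parameter $1\times4$ game in which the Brown–Sandholm method converges from every start to a point that is not locally optimal.

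## Introduction

Suppose a designer must fix a few numbers in a game before it is solved. In no-limit poker these are the bet sizes, which are chosen from a continuum. *Regret transfer* (Brown and Sandholm 2014) makes it cheaper to re-solve a game after a small change in such numbers, and so supports a local search over them. This paper is about the cost of that search.

An *affine family* of zero-sum games consists of the following.

- Rational matrices $A_0,\dots,A_N$ of equal dimensions, with entries in $[-1,1]$.
- For each $\theta\in[0,1]^N$, a game in which Player 1 picks a row, Player 2 picks a column, and Player 1 receives that entry of $A(\theta)=A_0+\sum_d\theta_dA_d$.

Its *value function* is
$$v(\theta)=\max_x\min_y\ x^\top A(\theta)y,$$
where $x$ and $y$ are mixed strategies. We write $\|\cdot\|$ for the maximum norm and $J$ for the all-ones matrix. The function $v$ is $N$-Lipschitz, and linear programming evaluates it in polynomial time.

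A point $\theta$ is an *$\epsilon$-local optimum* if
$$v(\theta')\le v(\theta)+\epsilon\|\theta'-\theta\|$$
for all feasible $\theta'$ in some neighborhood of $\theta$. Every local maximum qualifies. The *local problem* is, given a family and $\epsilon,r>0$, to output a point within distance $r$ of an $\epsilon$-local optimum. We write $S$ for the bit length of the input.

The *Strong Exponential Time Hypothesis* (SETH) (Impagliazzo and Paturi 2001) implies that for no $\gamma>0$ can satisfiability of CNF formulas with $n$ variables and $m$ clauses be decided in time $2^{(1-\gamma)n}\,\mathrm{poly}(n,m)$. We use only this consequence.

### Contributions and Outline

The next section gives a counterexample to the convergence theorem of Brown and Sandholm (2014). The section after it shows what any replacement must cost: for fixed $N\ge2$, the local problem is NP-hard, and under SETH its exponent in $1/\epsilon$ is exactly $N-1$. We then carry these bounds over to bet sizing with correlated hands. Full proofs are in the appendix.

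Bet sizes were earlier tuned heuristically (Hawkin, Holte, and Szafron 2011), and selecting a small abstraction from a finite action set is NP-complete (Sandholm and Singh 2012). The closest hardness results concern other parametric programs. *Global* optimization of one scalar is NP-hard when it enters the constraint matrix of a linear program (Boveroux et al. 2026). The same holds for the single leader variable of a bilevel linear program, where a local optimum can nevertheless be found in polynomial time (Sugishita and Carvalho 2025). Approaching a *local* optimum is NP-hard for quadratic programs (Ahmadi and Zhang 2022) and bilevel linear programs (Prokopyev and Ralphs 2024) when the number of variables is unbounded. In two dimensions, finding stationary points of smooth functions given by programs is PLS-complete (Hollender and Zampetakis 2023).

To our knowledge, neither NP-hardness of local optimization with a fixed number of payoff parameters nor its exponent was known, for matrix games or for bet sizes.

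## Finite Differences: Convergence to the Wrong Point

The method of Brown and Sandholm is a finite-difference scheme in the style of Kiefer and Wolfowitz (1952). At step $s$ it sets $h_s=s^{-1/4}$ and updates each coordinate by
$$\theta_d^{s+1}=\theta_d^s+\alpha_s\,\frac{\hat v(\theta^s+h_s\mathbf e_d)-\hat v(\theta^s-h_s\mathbf e_d)}{2h_s}.\tag{1}$$
Here $\mathbf e_d$ is a unit vector, and the positive step sizes satisfy $\alpha_s=O(s^{-1/2})$ and $\sum_s\alpha_s=\infty$. The estimates $\hat v$ come from regret matching, which regret transfer keeps accurate to $O(s^{-1/2})$. Their Theorem 2 asserts convergence to a local optimum whenever the payoffs are Lipschitz in $\theta$.

Near a ridge of $v$, however, each coordinate difference smooths the ridge differently. The resulting vector need not be the gradient of any function, and it can point downhill along the ridge. Dropping our normalization for this section, let
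$$v(\theta)=\theta_1+\theta_2-|\theta_1|-|8\theta_1+2\theta_2|,\qquad\theta\in[-1,1]^2.\tag{2}$$
This is the value of a $1\times4$ game with linear payoffs, in which Player 2 picks two signs. It is concave, and $v(\theta)\le\theta_2/2$, with equality exactly on the ray from the origin through $(-1/4,1)$. Hence $(-1/4,1)$ is its only local maximum.

**Theorem 1.** *For the game (2), any step sizes as above, and any estimates with error $O(s^{-1/2})$, iteration (1) converges to $(0,0)$ from every starting point. This holds whether or not the iterates are clamped to $[-1,1]^2$.*

Their convergence theorem is therefore false as stated, even if every game is solved exactly. The example does not affect their results on regret transfer itself.

## The Cost of Finding a Local Optimum

### Encoding a Formula in the Parameters

We store a truth assignment in the digits of the parameters, as Sugishita and Carvalho (2025) do for bilevel programs. Our setting adds two requirements.

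First, almost no scale may be lost. With $M$ parameters, the best possible spacing of $2^n$ assignments is about $2^{-n/M}$. A tight bound needs value differences of nearly that size, with bounded payoffs. We use digits of about $\log_2n$ bits and arrange to lose only a constant factor per digit.

Second, there must be no spurious local optima near the top of the value function.

Take a CNF formula with $n\ge2$ variables and $m$ clauses, and an integer $M\ge1$. Set
$$k=\lceil\log_2n\rceil,\quad K=2^k,\quad D=\lceil n/(Mk)\rceil,\quad b=4MK,$$
$$G=MD^2,\quad\Lambda=4K\cdot5^D,\quad\lambda=\frac1{4G\Lambda},\quad\delta=\lambda^2b^{-D}.$$
For fixed $M$,
$$\delta=2^{-n/M-O(n/\log n)}.\tag{3}$$

Add unused variables so that there are $MD$ blocks of $k$ variables each. An assignment is then an array of digits $z_{d\ell}\in\{0,\dots,K-1\}$, where $1\le d\le M$ and $1\le\ell\le D$. It is represented by the point $p(z)$ with coordinates
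$$p(z)_d=\sum_\ell z_{d\ell}\,b^{-\ell}\in[0,1/(4M)].$$

For a parameter $\xi\in\mathbb R^M$, introduce nonnegative variables $\pi_{d\ell}(a)$ and $\mu_{d\ell j}(a,a')$, where $j\ne\ell$ and $a,a'$ are digits. Their subscripts divide them into $G$ groups. They play the role of distributions of single digits and of pairs of digits. We impose
$$\sum_a\pi_{d\ell}(a)=1,\tag{4}$$
$$\sum_{a'}\mu_{d\ell j}(a,a')=\pi_{d\ell}(a),\qquad\sum_a\mu_{d\ell j}(a,a')=\pi_{dj}(a'),\tag{5}$$
$$(\xi_d-ab^{-\ell})\,\pi_{d\ell}(a)=\sum_{j\ne\ell}b^{-j}\sum_{a'}a'\mu_{d\ell j}(a,a').\tag{6}$$
For each clause we also impose
$$\sum\pi_{d\ell}(a)\ge1,\tag{7}$$
summing over the triples for which setting block $(d,\ell)$ to $a$ satisfies the clause. Constraint (6) is the equation $\xi_d=p(z)_d$ multiplied by the indicator of $z_{d\ell}=a$ and then linearized, in the manner of Sherali and Adams (1990).

These constraints define a game. Player 1 has one row per variable, and a strategy $x$ stands for $(\pi,\mu)=Gx$. Write each equation as two inequalities and each inequality as $F\ge0$. Replace the constant $1$ by $\sum_ix_i$, and give Player 2 a column whose payoff is $F/(2G)$.

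The result is a family $B(\xi)=B_0+\sum_d\xi_dB_d$ with coefficients in $[-1,1]$. Let $g(\xi)$ be its value, and let $x^z$ be the strategy given by the indicators of assignment $z$.

**Lemma 1.** *Suppose $x$ violates each of (4)–(7) at $\xi$ by at most $\eta\le2G\delta$. Then there is a satisfying assignment $z$ with*
$$\|\xi-p(z)\|\le\Lambda\eta,\qquad\|x-x^z\|_1\le3\Lambda b^D\eta.$$

**Proposition 1.** *We have $g\le0$ everywhere, and $g(p(z))=0$ for every satisfying $z$. If $g(\xi)\ge-\delta$, then there is a satisfying $z$ such that*
$$g(\xi')\ge g(\xi)+\lambda\|\xi'-\xi\|$$
*for every $\xi'$ on the segment from $\xi$ to $p(z)$.*

### The Lower Bound

One more parameter turns the points $p(z)$ into directions out of the origin. Homogeneity is used for a similar purpose by Ahmadi and Zhang (2022). Let $M=N-1$ and $\sigma=\theta_1+\dots+\theta_N$, and define
$$A(\theta)=\frac13\Big[\sigma\Big(B_0+\frac\delta2J\Big)+\sum_{d<N}\theta_dB_d\Big].\tag{8}$$
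If the formula is unsatisfiable, the origin is the only local optimum. If it is satisfiable, Proposition 1 lets us push every local optimum to the far faces of the cube.

**Theorem 2.** *Fix $N\ge2$ and $r<1/2$. Finding a point within distance $r$ of a local maximum of the value of an affine family is NP-hard. Under SETH, for no $\gamma>0$ can the local problem be solved in time $\epsilon^{-(N-1)+\gamma}\,\mathrm{poly}(S)$.*

The range of $r$ is the largest possible, since the center of the cube is within distance $1/2$ of every point. The theorem allows the algorithm to read all payoffs and to solve games exactly, so no warm-starting technique can evade it.

**Corollary 1.** *If $N$ is part of the input, the local problem with $r=1/3$ cannot be solved in time $\mathrm{poly}(S,1/\epsilon)$ unless $\mathrm P=\mathrm{NP}$.*

### A Matching Algorithm

Algorithm 1 adapts the parallel trap for smooth functions (Bubeck and Mikulincer 2020; Hollender and Zampetakis 2023) to an $L$-Lipschitz function. The trapping argument is theirs. We use finer grids to make up for the lack of smoothness.

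> **Algorithm 1** Trapping an $\epsilon$-local optimum
>
> Set $T=N\lceil\log_{3/2}(1/r)\rceil$, $Q=[0,1]^N$, $p=0$, and $\epsilon_t=(1+t/T)\epsilon/2$.
>
> For $t=0,\dots,T-1$:
>
> 1. Cut a longest side of $Q$, of length $\rho$, into thirds.
> 2. Evaluate $v$ on grids of spacing at most $\rho\epsilon/(24LT)$ in the two cross-sections.
> 3. Among $p$ and the grid points $q$ with $v(q)\ge v(p)+\epsilon_t\|q-p\|$, make one of highest value the new $p$.
> 4. Remove from $Q$ an outer third that is at distance at least $\rho/6$ from $p$, keeping $Q$ closed.
>
> Return $p$.

**Theorem 3.** *Fix $N$. If $v$ is $L$-Lipschitz, $0<\epsilon\le L$, and $0<r\le1/2$, then Algorithm 1 solves the local problem with $O((L/\epsilon)^{N-1}\log^N(1/r))$ evaluations of $v$.*

For affine families this takes time $\epsilon^{-(N-1)}\,\mathrm{poly}(S)$, which is polynomial when $N=1$.

## Bet Sizing in a Game with One Bet

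In poker, a parameter can affect payoffs only through the number of chips wagered. We now show that this restriction does not help, even with the betting structure of von Neumann and Morgenstern (1944).

### Definition of the Game

- Each player antes 1 and receives a private hand. The two players' possible hands are disjoint finite sets of integers.
- The pair $(h,h')$ is dealt with probability $q_{hh'}/Z$. The rational weights $q_{hh'}\ge0$ are the input, and $Z$ is their sum.
- Player 1 checks or bets one of the sizes $\beta_0,\dots,\beta_N$. Facing a bet, Player 2 sees its size and folds or calls.
- After a check or a call, the higher hand takes the pot.

Let $t_d=\beta_d/(2+\beta_d)$, and let $h^d$ be the probability that Player 1 bets $\beta_d$ with hand $h$. For a hand $h'$ of Player 2 and a size $d$, put
$$W=\sum_{h>h'}q_{hh'}h^d,\qquad L=\sum_{h<h'}q_{hh'}h^d.$$
Relative to checking, Player 1's weighted gain is $2L$ if $h'$ folds and $\beta_d(W-L)$ if it calls. The *contribution* of $h'$ at this size is the smaller of the two:
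$$2L-(2+\beta_d)\max\{L-t_dW,\,0\}.\tag{9}$$
Up to a constant independent of the sizes, $Z$ times the value of the game is the maximum, over Player 1's strategies, of the sum of all contributions.

### Simulating an Arbitrary Affine Family

Fix distinct positive rationals $\bar\beta_0,\dots,\bar\beta_N$. We keep $\beta_0=\bar\beta_0$ and let each other size $\beta_d$ range over an interval $I_d$.

Expression (9) lets a hand of Player 2 act as a penalty on the inequality $L\le t_dW$. To impose different inequalities at different sizes, we first make Player 1 bet a known pair of hands at each size. These are an upper *anchor* $u_d$ and a lower anchor $l_d$. The device refines a familiar toy game, in which the risk of meeting an unbeatable hand determines a best bet size (see Chen and Ankenman 2006).

**Lemma 2.** *There are closed rational intervals $I_d$, with $\bar\beta_d$ in their interiors, and constants $c>0$ and $c_0,\dots,c_N$ with the following property. For each $d\in\{0,\dots,N\}$ one can give Player 2 three hands, with constant weights against $u_d$ and $l_d$ only, whose total contribution is at most*
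$$c_d-c\,(2-u_d^d-l_d^d)$$
*for all sizes in these intervals. Equality holds when $u_d^d=l_d^d=1$.*

Define $\theta(\beta)$ by letting $\theta_d$ be the increasing affine function of $t_d$ that runs from 0 to 1 as $\beta_d$ runs through $I_d$. This is a bi-Lipschitz bijection from $\prod_dI_d$ to $[0,1]^N$.

**Theorem 4.** *Fix $N\ge1$ and the sizes and intervals above. Given an affine family with value function $v$, one can construct in polynomial time a deal for which the one-bet game has value*
$$c^*+v(\theta(\beta))/P\qquad\text{for all }\beta\in\textstyle\prod_dI_d.$$
*Here $c^*$ and $P>0$ do not depend on $\beta$, and $P$ is at most polynomial in the dimensions of the matrices.*

**Corollary 2.** *Fix $N\ge2$ and the sizes and intervals above. There is a constant $r>0$ for which it is NP-hard, given a deal, to find sizes within distance $r$ of locally optimal ones. The local problem for these games can be solved in time $\epsilon^{-(N-1)}\,\mathrm{poly}(S)$, and under SETH no smaller exponent is possible.*

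For example, the problem is NP-hard when a pot-sized bet is fixed and two more sizes are tuned, one near half the pot and one near twice the pot.

## Conclusions

With a fixed number $N\ge2$ of affine payoff parameters, approaching a local optimum is NP-hard, and under SETH the best exponent of $1/\epsilon$ is $N-1$. Both bounds hold for the sizes of a single bet when the deal is part of the input. Coordinate finite differences can miss the local optimum even when the value function is concave.

For fixed $N$, the hard instances have exponentially small $\epsilon$, and Theorem 3 shows that inverse-polynomial $\epsilon$ is tractable. Our deals use strongly correlated hands. We have not determined the complexity for independent hands or for a standard deck.

## Appendix: Proofs

### Proof of Theorem 1

Let $[a]_c$ denote $a$ clamped to $[-c,c]$, so that $(|a+c|-|a-c|)/2=[a]_c$. Write $h=h_s$ and
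$$u=8\theta_1+2\theta_2,\qquad\sigma=[\theta_1/h]_1,\qquad\tau=[u/h]_8-1.$$
The exact difference quotients in (1) are
$$g_1=-(\sigma+\tau),\qquad g_2=1-[u/h]_2.$$
The sign of $g_2$ is that of $-\tau$, and $|\tau|\ge1/2$ implies $|g_2|\ge1/2$. Define
$$V_h(\theta)=\int_0^{\theta_1}[a/h]_1\,da+\frac18\int_h^u\big([a/h]_8-1\big)\,da.$$
Its gradient $(\sigma+\tau,\ \tau/4)$ is bounded and $O(1/h)$-Lipschitz.

Each of the two terms has the form $hH(\cdot/h)$, where $H$ is continuously differentiable and affine on each side of a bounded interval. Hence $|\partial V_h/\partial h|\le C$ for a constant $C$. As $h\to0$, $V_h$ tends to
$$V_0=|\theta_1|+\max\{7u,-9u\}/8,$$
which lies between two positive multiples of $\|\theta\|$.

Let $\Delta$ be the step that exact values would produce, after any clamping. Each coordinate contributes a nonpositive amount to $\nabla V_h\cdot\Delta$. We claim that, for large $s$,
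$$\|\theta\|\ge5h\quad\Longrightarrow\quad\nabla V_h\cdot\Delta\le-\alpha_s/16.$$
If both $|\theta_1|<h$ and $|\tau|<1/2$, then $|u|<3h/2$ and $\|\theta\|<5h$. So only two cases remain.

- Suppose $|\theta_1|\ge h$ and $\sigma\tau>-1/2$. Then $\theta_1$ moves toward zero and is not clamped. It contributes $-\alpha_s(\sigma+\tau)^2\le-\alpha_s/4$.
- Otherwise $|\tau|\ge1/2$ and $\operatorname{sgn}(\tau)\theta_1\le h$. Since $\operatorname{sgn}(\tau)u\ge-h$, we get $\operatorname{sgn}(\tau)\theta_2\ge-5h$. The move of $\theta_2$, in direction $-\operatorname{sgn}(\tau)$, is therefore not clamped. It contributes $\alpha_sg_2\tau/4\le-\alpha_s/16$.

Estimation errors change $V_h$ by $O(\alpha_ss^{-1/4})$. The second-order term, $O(\alpha_s^2/h)$, obeys the same bound. Put
$$U_s=V_{h_s}(\theta^s)+Ch_s\ge V_0(\theta^s).$$
For large $s$, either $\|\theta^s\|\ge5h_s$ and $U_{s+1}\le U_s-\alpha_s/32$, or $\|\theta^s\|<5h_s$ and $U_{s+1}=O(h_s)$. The second case occurs infinitely often because $U_s\ge0$ and $\sum_s\alpha_s=\infty$. Thus $U_s\to0$, and so $\theta^s\to0$. ∎

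### Proof of Lemma 1

Fix $d$ and omit it from subscripts. Starting from $R_0=\xi_d$, let $z_\ell$ be a digit nearest to $b^\ell R_{\ell-1}$, and let $R_\ell=R_{\ell-1}-z_\ell b^{-\ell}$. By the triangle inequality, every digit $a$ satisfies
$$|R_{\ell-1}-ab^{-\ell}|\ge b^{-\ell}|a-z_\ell|/2.\tag{10}$$
Define
$$e_\ell=b^{-\ell}\sum_a|a-z_\ell|\,\pi_\ell(a),\qquad E_\ell=2K\eta+\sum_{j\le\ell}e_j,\qquad T_\ell=(K-1)\sum_{\ell<j\le D}b^{-j}.$$
We have $T_\ell\le b^{-\ell}/4$, $T_D=0$, and $K\sum_jb^{-j}\le1/3$.

Substitute $\xi_d=R_{\ell-1}+\sum_{j<\ell}z_jb^{-j}$ into (6), and apply the first part of (5) for each $j\ne\ell$. This gives
$$\big(|R_{\ell-1}-ab^{-\ell}|-T_\ell\big)\pi_\ell(a)\le\frac43\eta+\sum_{j<\ell}b^{-j}\sum_{a'}|a'-z_j|\,\mu_{\ell j}(a,a').\tag{11}$$
By the second part of (5), the right side summed over all $a$ is at most
$$\frac43K\eta+\sum_{j<\ell}e_j+\frac13K\eta\le E_{\ell-1}.$$
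By (10), the left side summed over $a\ne z_\ell$ is at least $e_\ell/4$. Hence $E_\ell\le5E_{\ell-1}$, and
$$E_D\le2K\cdot5^D\eta=\Lambda\eta/2.$$

It follows that $\pi_\ell$ puts mass at most $\omega=\Lambda b^D\eta/2$ on digits other than $z_\ell$. Our parameters give $6K\eta\le\omega\le1/(16G)$. In particular $\pi_D(z_D)\ge1-\eta-\omega\ge1/2$. Now (11) with $\ell=D$ and $a=z_D$ yields
$$|\xi_d-p(z)_d|=|R_D|\le2E_{D-1}\le\Lambda\eta.$$

Do this for every $d$. If $z$ falsified a clause, the left side of (7) would be at most $MD\omega\le1/16<1-\eta$. So $z$ is satisfying.

Finally, in each group of variables, the mass away from the entry selected by $z$ is at most $2\omega+2K\eta$. The total mass of the group is within $(K+1)\eta$ of 1. Its $\ell_1$ distance from the indicator of that entry is therefore at most $4\omega+6K\eta\le5\omega$. Averaging over the $G$ groups gives $\|x-x^z\|_1\le5\omega\le3\Lambda b^D\eta$. ∎

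### Proof of Proposition 1

Each equation supplies two opposite columns, so $g\le0$. For satisfying $z$, the strategy $x^z$ meets all constraints at $p(z)$, so $g(p(z))=0$.

Let $g(\xi)=-\rho$ with $\rho\le\delta$, and let $x$ be optimal at $\xi$. Lemma 1, with $\eta=2G\rho$, gives a satisfying $z$ with
$$\|\xi-p(z)\|\le\frac\rho{2\lambda},\qquad\|x-x^z\|_1\le\frac{3b^D\rho}{2\lambda}.$$
For $t\in[0,1]$, put $\xi_t=(1-t)\xi+tp(z)$ and $x_t=(1-t)x+tx^z$. Every column $c(\cdot)$ of $B(\cdot)$ satisfies
$$x_t^\top c(\xi_t)=(1-t)\,x^\top c(\xi)+t\,(x^z)^\top c(p(z))-t(1-t)\,(x-x^z)^\top\big(c(\xi)-c(p(z))\big).$$
The first two terms sum to at least $-(1-t)\rho$. A column depends on at most one coordinate of $\xi$, with coefficients of magnitude at most $1/2$. So the last inner product has magnitude at most
$$\frac12\cdot\frac\rho{2\lambda}\cdot\frac{3b^D\rho}{2\lambda}=\frac{3\rho^2}{8\delta}\le\frac\rho2.$$
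Thus $g(\xi_t)\ge-\rho+t\rho/2\ge g(\xi)+\lambda\|\xi_t-\xi\|$. ∎

### Proofs of Theorem 2 and Corollary 1

The family (8) has coefficients in $[-1,1]$ and can be built in time $\mathrm{poly}(n,m,M)$. Set $\epsilon=\delta/8$. We have $v(0)=0$, and for $\theta\ne0$,
$$3v(\theta)=\sigma\,\big(g(\xi)+\delta/2\big),\qquad\xi=(\theta_1,\dots,\theta_M)/\sigma.$$
A point is not an $\epsilon$-local optimum if $3v$ increases from it at rate at least $\delta/2$ along some feasible segment. Let $\hat p(z)=(p(z),\,1-\sum_dp(z)_d)$, which is a probability vector. Such a segment exists in each of the following cases.

1. $\theta\ne0$ and $g(\xi)<-\delta$. Scale $\theta$ down, and use $\sigma\ge\|\theta\|$.
2. $0<\|\theta\|<1$ and $g(\xi)=0$. Scale $\theta$ up.
3. $0<\|\theta\|<1$ and $-\delta\le g(\xi)<0$. Take $z$ from Proposition 1, noting that $\xi\ne p(z)$, and move toward $\sigma\hat p(z)$. This preserves $\sigma$. When $\xi$ moves a distance $a$, the point $\theta$ moves at most $M\sigma a$ and $3v$ gains at least $\lambda\sigma a$. The rate is at least $\lambda/M\ge\delta/2$.
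4. $\theta=0$ and some $z$ is satisfying. Move toward $\hat p(z)$.

If the formula is unsatisfiable, Proposition 1 gives $g<-\delta$ everywhere, so the origin is the only $\epsilon$-local optimum. If it is satisfiable, every $\epsilon$-local optimum has norm 1.

A point within distance $r<1/2$ of an $\epsilon$-local optimum therefore has norm below $1/2$ exactly when the formula is unsatisfiable. This applies in particular to points near an exact local maximum, which proves NP-hardness.

By (3), an algorithm with running time $\epsilon^{-M+\gamma}\,\mathrm{poly}(S)$, where we may assume $\gamma<M$, would decide satisfiability in time
$$2^{(1-\gamma/M)n+o(n)}\,\mathrm{poly}(n,m).$$
This contradicts SETH.

For Corollary 1, take $M=n$. Then $D=1$ and $1/\epsilon$ is polynomial in $n$. ∎

### Proof of Theorem 3

We show that after $t$ rounds, every $q$ in the boundary of $Q$ relative to the cube satisfies
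$$v(q)<v(p)+\epsilon_t\|q-p\|.\tag{12}$$
Initially this boundary is empty.

Suppose a round replaces $p$ by $p'$. Since $v(p')\ge v(p)+\epsilon_t\|p'-p\|$, the triangle inequality shows that (12) holds on the old boundary with $p'$ in place of $p$. It also holds at every grid point $q\ne p'$, since otherwise $q$ would have been eligible in step 3 and strictly better than $p'$.

A point $q$ of the new face is within $\rho\epsilon/(24LT)$ of a grid point on that face, and $\|q-p'\|\ge\rho/6$. Using $L+\epsilon_t\le2L$, we get
$$v(q)<v(p')+\epsilon_t\|q-p'\|+\frac{\rho\epsilon}{12T}\le v(p')+\epsilon_{t+1}\|q-p'\|.$$
This completes the induction.

After $T$ rounds, all sides of $Q$ have length at most $r$. Let $q^*$ maximize $v(q)-\epsilon\|q-p\|$ over $Q$. The maximum is at least $v(p)$, so by (12), $q^*$ is not on the relative boundary. For every $q\in Q$, the triangle inequality gives $v(q)\le v(q^*)+\epsilon\|q-q^*\|$. Thus $q^*$ is an $\epsilon$-local optimum within distance $r$ of $p$.

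Each of the $T$ rounds uses $O((LT/\epsilon)^{N-1})$ evaluations. ∎

### Proof of Lemma 2

Fix $d$, and write
$$s=\bar\beta_d,\qquad\tau=\frac s{2+s},\qquad y_0=\frac1{2+s},\qquad\nu=\frac2{(2+s)^2}=y_0(1-\tau).$$
Give Player 2 an unbeatable hand, which always calls, with weight $\nu$ against $u_d$. For the moment, add one hand ranked between the anchors, with weights $(1,\tau)$ against $(u_d,l_d)$. If that hand calls a bet $\beta$ with probability $y$, then the gains of $u_d$ and $l_d$ from making this bet are
$$\beta(y-\nu)\qquad\text{and}\qquad\tau\big(2-(2+\beta)y\big).$$

For $y=1/(2+\beta)$, the second gain is $\tau$. The first is $\beta/(2+\beta)-\nu\beta$, which is strictly concave and has maximum $\tau^2$ at $\beta=s$. So at each other size $\bar\beta_{d'}$, a slightly larger calling probability $y_{d'}'$ makes the two gains strictly smaller than $\tau^2$ and $\tau$, respectively. Checking gains 0, which is also strictly smaller.

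Now split the middle hand into two. For a small rational $\eta>0$, use a *caller* with weights $y_0(1+\eta,\ \tau+\eta)$ and a *folder* with weights $(1-y_0)(1+\eta,\ \tau)$. Consider the following response. At size $d$, the caller calls and the folder folds. At each other size $d'$, both call with probability $y'_{d'}$. The anchors' gains at size $d$ are then
$$\beta_d\big(y_0(1+\eta)-\nu\big)\qquad\text{and}\qquad2(1-y_0)\tau-\beta_dy_0(\tau+\eta).$$
Their sum is $c_d=2(1-y_0)\tau$, whatever $\beta_d$ is.

At $\eta=0$ and $\beta=\bar\beta$, all gains agree with those before the split. By continuity, for small $\eta$ and small intervals, size $d$ beats every other action by at least some $c>0$ for both anchors. Player 2's best response is at least as good for Player 2 as this response, which proves the upper bound.

When $u_d^d=l_d^d=1$, these three hands face no other size. The response at size $d$ is then optimal provided that
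$$\frac\tau{1+\eta}\le t_d\le\frac{\tau+\eta}{1+\eta}.$$
Both inequalities are strict at $t_d=\tau$, so they hold after shrinking the intervals. This gives equality. There are finitely many $d$, so one choice of $c$ and of the intervals serves all of them. ∎

### Proof of Theorem 4

**Rescaling.** Each $\theta_d$ is affine in $t_d$, and $t_0$ is constant. So $A(\theta)=\sum_{d=0}^Nt_dA'_d$ for matrices $A'_d$ with entries bounded by a constant. Let $\zeta=1/(4N+4)$. Choose a rational constant $\zeta'>0$ so small that each $C_d=\zeta'A'_d+2\zeta J$ has entries in $[0,1/(N+1)]$. The matrix $C=\sum_dt_dC_d$ has entries in $[0,1]$ and value
$$v_C=\zeta'v(\theta)+2\zeta\sum_{d=0}^Nt_d.\tag{13}$$

**The deal.** Besides the anchors, Player 1 has hands $a_i$, $a_{id}$, $f_j$, $e_d$, and $w$, for all rows $i$, columns $j$, and $1\le d\le N$. Player 2 has one *test hand* for each instance of a line in the following table.

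| Test | Size | $L$ | $W$ |
|---|---|---|---|
| T1 | $0$ | $\sum_ia_i$ | $1/t_0$ |
| T2$(i,d)$ | $0$ | $1$ | $(a_i+a_{id})/t_0$ |
| T3$(j)$ | $0$ | $f_j+w$ | $1/t_0+\sum_iC_0(i,j)\,a_i$ |
| T4$(j,d)$ | $d$ | $f_j$ | $\sum_iC_d(i,j)\,a_{id}$ |
| T5$(d)$ | $d$ | $e_d$ | $1$ |
| T6$(d)$ | $d$ | $\zeta$ | $\zeta e_d$ |
| T7 | $0$ | $1/\beta_0$ | $w/\beta_0$ |

The coefficient of a hand of Player 1 is the weight with which it is dealt against the test hand. Constant terms in $W$ and $L$ are weights against the upper and lower anchors, respectively, of the listed size.

Each test hand also has weight $\bar L/t_{\min}$ against the upper anchor of every other size. Here $\bar L$ is the sum of the weights in its $L$, and $t_{\min}>0$ is a lower bound on all the $t_d$.

Add the hands of Lemma 2, with their weights multiplied by a number $R$. All remaining weights are zero. From highest to lowest, the ranking is:

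1. Player 2's unbeatable hands.
2. The upper anchors.
3. Test T1.
4. The hands $a_i$ and $a_{id}$.
5. Tests T2–T5.
6. The hands $f_j$, $e_d$, and $w$.
7. Tests T6 and T7, the callers, and the folders.
8. The lower anchors.

Within a class the order is arbitrary. Each test hand loses to the hands in its $W$ and beats those in its $L$, as required.

**The anchors.** The tests' total contribution is Lipschitz in Player 1's strategy in the $\ell_1$ norm. Its Lipschitz constant is at most $H$, defined as $2+\beta_{\max}$ times their total weight, where $\beta_{\max}$ bounds all sizes. Take $R\ge2H/c$.

Moving all anchors to their own sizes costs the tests at most $2H$ per unit of probability moved. By Lemma 2, it gains at least $Rc$ per unit. We may therefore assume $u_d^d=l_d^d=1$ for all $d$, and the hands of Lemma 2 then contribute a constant.

At every size other than its listed one, a test now has $t_dW\ge\bar L\ge L$, so the penalty in (9) vanishes. At its listed size, $L$ and $W$ are as in the table, with each hand read as its probability of betting that size. Call $\max\{L-t_dW,0\}$ the test's *violation*. Each unit of violation costs Player 1 at least 2.

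The terms $2L$, summed over all tests and sizes, equal a constant minus a nonnegative combination of the probabilities of checking. The coefficient for each $f_j$ is at least 2.

**Upper bound on the value.** The penalty term of T7 is
$$-(2+\beta_0)(1-t_0w^0)/\beta_0=w^0-1/t_0.$$
The penalty terms of T5$(d)$ and T6$(d)$ sum to
$$-(2+\beta_d)\max\{e_d^d-t_d,0\}+\zeta(\beta_de_d^d-2-\beta_d).$$
This is largest at $e_d^d=t_d$. Since $\beta_dt_d=\beta_d-2t_d$, its maximum is $-2\zeta(1+t_d)$.

Choose a column $j$ that minimizes $\sum_iC(i,j)a_i^0$. This minimum is at most $v_C\sum_ia_i^0$, and hence at most $v_C$ plus the violation of T1. Also, $a_{id}^d\le1-a_{id}^0$, which is at most $a_i^0$ plus the violation of T2$(i,d)$. Adding T3$(j)$ and all T4$(j,d)$ now gives
$$\sum_{d=0}^Nf_j^d+w^0\le1+v_C+(\text{total violation of T1–T4}).$$
So $w^0-v_C$ is at most this total violation plus the probability that $f_j$ checks. Both cost at least 2 per unit. The sum of all contributions is therefore at most a constant, independent of $\beta$, plus
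$$v_C-2\zeta\sum_{d=1}^Nt_d.\tag{14}$$

**Attaining the bound.** Let $x$ be an optimal strategy in $C$. For $d\ge1$, set
$$a_i^0=a_{id}^d=x_i,\qquad f_j^d=t_d\sum_iC_d(i,j)x_i,\qquad e_d^d=t_d,\qquad w^0=v_C.$$
Bet the remaining probability of $a_i$ and $w$ at size 1, and that of $a_{id}$, $f_j$, and $e_d$ at size 0. These remainders are nonnegative. No hand checks, and T1, T2, T4, and T5 hold with equality. Test T3$(j)$ reduces to $v_C\le\sum_iC(i,j)x_i$, which holds. Hence the bound is attained.

By (13), expression (14) equals $\zeta'v(\theta)$ plus a constant. The total weight $Z$ is polynomial in the matrix dimensions, so the theorem holds with $P=Z/\zeta'$. ∎

### Proof of Corollary 2

Let $\kappa$ be a Lipschitz constant for both $\theta(\beta)$ and its inverse. Apply Theorem 4 to the family (8). Every $\epsilon/(\kappa P)$-local optimum of the poker game maps to an $\epsilon$-local optimum of $v$. A feasible point within distance $r=1/(3\kappa)$ of the former maps to within $1/3$ of the latter. Since $P$ is polynomially bounded, both lower bounds of Theorem 2 carry over.

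For the upper bound, the value of the poker game is 1-Lipschitz in $\beta$, and by (9) it is the optimum of a linear program of polynomial size. Rescale $\prod_dI_d$ affinely to the unit cube and apply Theorem 3. ∎
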